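# Below the Matrix Multiplication Barrier: Sparse Interaction Regression, Juntas and k-Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a few order-$d$ interactions among $p$ features by exhaustive search costs about $p^d$ operations. For random sign features, the best known bound has been $p^{\omega d/3}$ since 2012, where $\omega$ is the matrix multiplication exponent. The same exponent has stood for detecting $k$-cliques since 1985, and the $k$-Clique Hypothesis asserts that it is optimal there.

We improve it for both problems. There is an absolute constant $\delta>0$ such that sparse order-$d$ regression takes time $p^{(\omega/3-\delta)d+O(1)}$ at fixed accuracy, and counting $k$-cliques takes time $n^{(\omega/3-\delta)k+O(1)}$. This holds for every possible value of $\omega$, including $\omega=2$. In particular, **the $k$-Clique Hypothesis is false**. The exponents for learning sparse noisy parities and juntas also decrease.

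The constant $\delta$ is extremely small. A second construction, based on the current rectangular multiplication bounds, lowers the numerical exponent from $0.75$ to $0.7496$, and solves third-order regression in time $p^{2.249}$.

## 1 Introduction

An **order-$d$ interaction model** predicts a response $y$ from products of at most $d$ features:
$$y\ \sim\ \sum_{S\subseteq[p],\ |S|\le d}\theta_S\,x^S,\qquad x^S=\prod_{j\in S}x^j .$$
When few coefficients are nonzero, few samples determine them. The difficulty is to locate them quickly. Yang, Shen and Sanghavi [1] study this question for $d=2$, and numerically for $d=3$. They isolate the main step: extracting the large entries of a gradient that is too big to write down.

The **direct approach** evaluates all of the roughly $p^d$ entries. Valiant [2] reduced the cost to about $p^{\omega d/3}$, by packing three groups of features into one matrix product. Nešetřil and Poljak [3] had used three groups of vertices to find $k$-cliques in time about $n^{\omega k/3}$. To our knowledge, both leading exponents have since improved only through better bounds on $\omega$.

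**The question** is whether $\omega/3$ is a real limit. The $k$-Clique Hypothesis [4] says that for cliques it is: there is no $\varepsilon>0$ for which detection takes time $O(n^{(\omega/3-\varepsilon)k})$ for all large $k$.

**The answer** is no, for cliques and for interactions.

### 1.1 Main Contributions

The table gives leading exponents, with $\delta=2^{-248}$. Numerical values use the current multiplication bounds, including $\omega\le9/4$ [5, 6].

| Problem | Previous | This paper |
|---|---|---|
| Order-$d$ regression, noisy $d$-parity | $\omega d/3$; $\ 0.75d$ | $(\omega/3-\delta)d$; $\ 0.7496d$ |
| Learning $k$-juntas | $\omega k/4$; $\ 0.5625k$ | $(\omega/4-\delta)k$; $\ 0.5623k$ |
| Counting $k$-cliques | $\omega k/3$; $\ 0.75k$ | $(\omega/3-\delta)k$; $\ 0.7495k$ |

The proof has three **main ideas**.

1. We use four groups of indices, one of them small. Both problems then become instances of one contraction, the *tetrahedron product*.
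2. We write an identity matrix as a short sum of matrices, each of which has a small product of rank and partial-transpose rank (**Lemma 8**).
3. Substituting this sum turns the tetrahedron product into a sum of other contractions. Each is evaluated in an order suited to it, and the total cost is below that of the single matrix product (**Theorem 1**).

**Notation.** We write $[n]=\{1,\dots,n\}$. Unless stated otherwise, $\omega$ is the exponent over $\mathbb Q$. The exponent of multiplying $n^a\times n^b$ by $n^b\times n^c$ matrices is $\omega(a,b,c)$. For a block matrix $T=(T_{aa'})$, the *partial transpose* $T^\Gamma$ has blocks $(T^\Gamma)_{aa'}=T_{a'a}$. The *range* of an index is its number of values. Time counts arithmetic operations. On integer inputs, word lengths are polynomial in the input word length and the logarithm of the running time.

## 2 Related Work

**Interaction search.** The method of [1] sketches the gradient by compressed matrix multiplication [7], using a number of buckets proportional to its squared Frobenius norm. For sign features, $|y|=1$ and $m$ samples, that squared norm has expectation at least $\binom pd/m$ at the zero model. Each sample costs one pass over the buckets, so this sketch gives no saving here. For Gaussian or continuous uniform features, correlations with $y^2$ give an exponent independent of $d$ [8]. That signal is absent for sign features.

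**Parities and juntas.** The amplification and random aggregation in Algorithm 1 come from Valiant [2] and Karppa, Kaski and Kohonen [9]. The passage from Fourier coefficients to juntas is due to Mossel, O'Donnell and Servedio [10].

**Cliques and tensor networks.** Austrin, Kaski and Kubjas [11] show that a single tensor network for the $k$-clique form costs at least $n^{2k/3}$. We use a sum of networks with different contraction orders, which their bound does not cover. This general strategy appears in the 2026 work refuting the Exponential Time Hypothesis [12, 13], and is described in [14]. Those algorithms save a slowly growing factor relative to the total number of wires. The $k$-clique network has order $k^2\log n$ wires, so applying them directly does not help. The Hyperclique Hypothesis, which concerns exhaustive search in hypergraphs, was also recently refuted [15].

**Algebraic tools.** Lemma 6 is the Ruzsa–Szemerédi construction [16] from Behrend's sets [17]. Lemma 7 is the classical anticommutation relation of the exterior algebra. Decompositions with low rank across two crossing cuts also arise in the study of sum-of-squares formulas [18, 19]. The additions here are Lemma 8 and its use in the tetrahedron product.

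## 3 Interaction Search by Regrouping

Given samples $(x_s,y_s)_{s\le m}$, define
$$G_S=\frac1m\sum_{s=1}^m y_s\,x_s^S .$$
Up to scale and sign, this is the least-squares gradient at zero. We want its large entries.

**The search is a contraction.** Split $S$ into parts $I_1,I_2,I_3$. Raising $G$ to a power $r$ widens the gap between large and small entries. We can then sum over $I_3$ with random signs without hiding a large entry. Expanding the power gives a sum over $r$-tuples of samples, and we divide each tuple into two pieces $i_3$ and $z$. The result has the form
$$M(i_1,i_2)=\sum_{i_3,z}A_1(i_2,i_3)\,A_2(i_3,i_1)\,F_1(i_1,z)\,F_2(i_2,z)\,F_3(i_3,z).\tag{1}$$
We call (1) the **tetrahedron product**. Its *volume* $V$ is the product of the four ranges. Treating $(i_3,z)$ as one index makes it a matrix product, which costs $V^{\omega/3+o(1)}$ when balanced.

**The small tables can move.** Multiply (1) by a table $A_3(i_1,i_2)$ and sum. The tables $A_1,A_2,A_3$ are the corners of a triangle whose sides carry $i_1,i_2,i_3$. Each $F_j$ can be merged into either end of side $j$. No fixed choice saves anything. After a suitable algebraic expansion, however, every term has some choice that does.

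> **Algorithm 1: Interaction Search**
>
> **Input:** $m$ samples, order $d$, threshold $\rho$. The parameters $d_1,d_2,d_3,r,\lambda$ are set in Appendix C.3.
>
> 1. Append $d$ features that always equal $1$.
> 2. Repeat $\lceil3^{d+1}\lambda\rceil$ times:
>    - Colour the features independently and uniformly with $1,2,3$. Let $I_c$ range over the $d_c$-subsets of colour $c$.
>    - Draw independent uniform signs $\xi_{I_3}$.
>    - Use Algorithm 2 to compute $Z(I_1,I_2)=\sum_{I_3}\xi_{I_3}G_{I_1\cup I_2\cup I_3}^{\,r}$.
>    - Flag the pairs with $|Z|\ge(\rho/2)^r$. Abandon the round if more than $2^dm$ are flagged.
>    - For each flagged pair, scan all $I_3$ and record the sets $S=I_1\cup I_2\cup I_3$ with $|G_S|\ge\rho/2$.
> 3. Return $\widehat\theta_{S\cap[p]}=G_S$ for the recorded sets, and zero elsewhere.

> **Algorithm 2: Regroup** (details in Appendix A)
>
> 1. Replace $z$, and parts of the large indices, by indices that each join only two tables.
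> 2. Pair digits joining two $F$-tables with digits joining two $A$-tables. Expand each pair by Lemma 7 or Lemma 8.
> 3. For every term, choose three groups of arrays, contract each group, and finish with one matrix product.
> 4. Add the results.

## 4 Theoretical Guarantees

### 4.1 Preliminaries

**Assumption 1 (Bounded product design).** The samples are i.i.d. The features are independent, with mean $0$, variance $1$ and $|x^j|\le B$. The response satisfies $|y|\le1$.

The monomials $x^S$ are then orthonormal, and the regression coefficients are $\theta_S=\mathbb E[y\,x^S]$ for $|S|\le d$. We assume no hierarchy among the interactions and no particular noise model.

The function $\omega(a,b,c)$ is symmetric, homogeneous and subadditive. Only the numerical exponents use the following bound, which is from [6] and is restated in [20, Eq. (1.1)]:
$$\omega(a,a,c)\le a+c+\frac{a^2}{4c}\qquad(c\ge a/2).\tag{2}$$

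A tetrahedron product has *shape* $(\sigma,\zeta)$ if the ranges of $i_1,i_2,i_3,z$ are $V^\sigma,V^\sigma,V^{1-2\sigma-\zeta},V^\zeta$, rounded up. Smaller ranges can be padded with zeros. A range that is $t$ times larger can be cut into $\lceil t\rceil$ blocks.

### 4.2 Main Results

All proofs are in Appendix C.

**Analysis of Regroup.**

**Theorem 1 (Tetrahedron product).** A tetrahedron product of volume $V$ and shape $(\sigma,\zeta)$ can be computed deterministically in time $O(V^\beta)$ in each of the following cases.

- **(a)** $\sigma=\frac C{3C+1}$, $\zeta=\frac1{3C+1}$ and $\beta=\frac\omega3-2^{-246}$, where $C=2^{240}$.
- **(b)** $\sigma=\frac13$, $\zeta=\frac{32}{1350}$ and $\beta=0.7495$.

**Recovery of interactions.** Put $\gamma=\min\{\omega/3-2^{-247},\ 0.7496\}$.

**Theorem 2 (Interaction regression).** Suppose Assumption 1 holds, $1\le d\le p$ and $0<\rho\le1$. Set
$$\lambda=\ln\big(100(2p)^d\big),\qquad H=32\lambda(2B)^{2d}/\rho^2 .$$
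Algorithm 1 uses $H^{O(1)}$ samples and time $p^{\gamma d+4}H^{O(1)}$. With probability at least $0.9$,
$$\operatorname{supp}\widehat\theta\subseteq\operatorname{supp}\theta\qquad\text{and}\qquad\|\widehat\theta-\theta\|_\infty\le\rho .$$
If $3$ divides $d$, the same guarantee holds in time $p^{0.7496d}H^{O(1)}$. All implied constants are absolute.

If $\theta$ is $K$-sparse, taking $\rho=\varepsilon/\sqrt K$ gives $\|\widehat\theta-\theta\|_2\le\varepsilon$. For fixed $d$ and $B$, the sample size is polynomial in $K$, $1/\varepsilon$ and $\log p$. For $d=3$ the time is $p^{2.249}\operatorname{poly}(K,B,1/\varepsilon)$.

**Corollary 3 (Parities and juntas).** From uniform random examples on $\{\pm1\}^p$:

1. A $k$-sparse parity with noise rate $\nu<1/2$ is learnable in time $p^{\gamma k}\operatorname{poly}(p,2^k,1/(1-2\nu))$.
2. Every $k$-junta is learnable in time $p^{\gamma'k}\operatorname{poly}(p,2^k)$, where $\gamma'=\min\{\bar\omega/4-2^{-248},\ 0.5623\}$. Here $\bar\omega$ is the larger of the multiplication exponents over $\mathbb Q$ and $\mathbb F_2$.

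**Worst-case consequences.**

**Theorem 4 (Cliques).** Let $\beta$ be either exponent in Theorem 1. For every fixed $k$ and all integer $n\times n$ tables $w_{ab}$, the sum
$$\sum_{v_1,\dots,v_k\in[n]}\ \prod_{a<b}w_{ab}(v_a,v_b)$$
can be computed deterministically in time $O(n^{\beta k+3})$. In particular, $k$-cliques can be counted in this time, and the $k$-Clique Hypothesis is false.

**Corollary 5 (Max-Cut).** Max-Cut on arbitrary $n$-vertex graphs can be solved in time $O(2^{\gamma n})$.

This improves on the $2^{\omega n/3}$ bound of Williams [21].

## 5 Scope of the Results

The results are asymptotic, and the algorithms are not practical. The degrees hidden in $H^{O(1)}$ are very large. The gain relative to the true value of $\omega$ appears only for enormous $d$ or $k$. The numerical gain for regression starts at $d=3$. We obtain no improvement for $d=2$, and we do not reach near-linear time or the optimal sample size.

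## A Details of Regroup

It suffices to compute the scalar
$$\Phi=\sum_{i_1,i_2}A_3(i_1,i_2)M(i_1,i_2)$$
by a program that does not branch on table entries. The entries of $M$ are the partial derivatives of $\Phi$ with respect to $A_3$. Reverse differentiation computes all of them with constant-factor overhead [22].

A *network* is a list of arrays. Its value is the product of their entries, summed over all indices. To *contract* two arrays is to replace them by their product, summed over the indices that occur in no other array. Thus $\Phi$ is the value of a network of six arrays.

Subscripts $j$ are read modulo $3$. The index $i_j$, of range $n_j$, occurs in $A_{j+1}$, $A_{j+2}$ and $F_j$. The index $z$, of range $v$, occurs in $F_1,F_2,F_3$.

**Step 1: split indices.** Lemma 6 provides sets $X_b$ of size $b^{2-o(1)}$. It replaces an index in $X_b$ shared by three arrays with three indices in $[b]$, one for each pair of arrays. We pad with zeros as needed.

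- Embed the values of $z$ in $X_{q^N}$ and split it. The new index joining $F_{j+1}$ to $F_{j+2}$ is **link $j$**. It consists of $N$ digits in $[q]$.
- To split side $j$, write $i_j=(u_j,i_j')$ with $i'_j\in X_b$, and split $i'_j$. The new index joining $A_{j+1}$ to $A_{j+2}$ is **bus $j$**. The two new indices at $F_j$ are its **legs**. The index $u_j$ stays in all three arrays.

We will have $b^2\le n_j$, so
$$\operatorname{range}(u_j)\cdot b^2=n_j^{1+o(1)}.\tag{3}$$
We take $b$ to be a power of a constant $W$, and view a bus as a string of digits in $[W]$.

**Step 2: insert junctions.** Take a digit of a link at $F_j$ and a digit of bus $j$.

- Give the link digit two names: $a$ at $F_j$, and $a'$ on the rest of the link.
- Give the bus digit two names $w,w'$, one at each end of the bus.

Inserting the array $\mathbf 1[a=a']\,\mathbf 1[w=w']$ preserves the value of the network. We call this array a **junction**, and call $a'$ its **middle index**.

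With rows $(a,w)$ and columns $(a',w')$, a junction is the $qW\times qW$ identity matrix. Substitute a fixed decomposition $I=\sum_iT_i$ at every junction. Then $\Phi$ is a sum of networks, called **terms**, in which each junction holds one matrix $T_i$.

**Step 3: form three groups.** For each term, put $A_j$ in group $j$. Put $F_j$ in group $j+1$ or group $j+2$.

Factor each junction $T$ into two halves joined by a new index, its **bond**. One half contains $w$, the other contains $w'$, and each goes to the group at its end of the bus. The index $a$ must go to the half grouped with $F_j$. We may put $a'$ in either half. Rank factorization, which is possible over the integers, gives these bond ranges:

| | $a'$ with $w$ | $a'$ with $w'$ |
|---|---|---|
| $a$ with $w$ | $W$ | $\operatorname{rank}T$ |
| $a$ with $w'$ | $\operatorname{rank}T^\Gamma$ | $W$ |

In the two cases marked $W$, one half is just a $W\times W$ identity matrix.

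**Step 4: contract.** Contract each group to one array. Let the **width** $s_j$ be the product of the ranges of the indices shared by groups $j+1$ and $j+2$. The term is now the trace of a product of three matrices. It costs one $s_1\times s_2\times s_3$ matrix product.

The choices in Step 3 are specified in Appendices C.1 and C.2.

## B Technical Lemmas

These are proved in Appendix D.

**Lemma 6 (Splitting an index [16]).** There are sets $X_b$ of size $b^{2-o(1)}$ and efficiently computable maps $\pi_1,\pi_2,\pi_3:X_b\to[b]$ such that
$$\pi_1(x')=\pi_1(x''),\quad\pi_2(x)=\pi_2(x''),\quad\pi_3(x)=\pi_3(x')$$
hold together if and only if $x=x'=x''$. Consequently,
$$\sum_xf(x)g(x)h(x)=\sum_{c_1,c_2,c_3}\tilde f(c_2,c_3)\,\tilde g(c_1,c_3)\,\tilde h(c_1,c_2).$$
Here $\tilde f(c_2,c_3)$ sums $f(x)$ over the $x$ with $\pi_2(x)=c_2$ and $\pi_3(x)=c_3$, and $\tilde g,\tilde h$ are defined in the same way.

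**Lemma 7 (Two-term identity).** Let $0<h<q$ and $W=\binom qh$. The $qW\times qW$ identity, viewed as a $q\times q$ block matrix, is a sum $L+R$ of integer matrices with
$$\operatorname{rank}L\le W\frac{q-h}{h+1},\qquad\operatorname{rank}R^\Gamma\le W\frac h{q-h+1}.$$

**Lemma 8 (Small rank product).** Let $q=2^{240}$. For some $W\le2^{15q}$, the $qW\times qW$ identity is a sum $T_1+\dots+T_{16}$ of integer matrices with
$$\operatorname{rank}T_i\cdot\operatorname{rank}T_i^\Gamma\le2^{31}W^2\qquad\text{for every }i.$$

For the identity itself, this product is $2^{480}W^2$.

**Lemma 9 (Cost of a contraction).** Suppose two arrays and their contraction each have at most $\Sigma$ entries. Let $s$ be the total range of the summed indices. Then the contraction costs at most
$$\Sigma^{1+o(1)}\min\{s,\sqrt\Sigma\}^{\omega-2}\le\Sigma^{\omega/2+o(1)}.$$

## C Proofs for Section 4

### C.1 Proof of Theorem 1(a)

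Take $q=C=2^{240}$, with $W$ and $T_1,\dots,T_{16}$ from Lemma 8. The three large ranges have a common value $n$. Let $N$ be least with $|X_{q^N}|\ge v$. Then
$$v=2^{480N+o(N)},\qquad n=2^{480qN+o(N)}.$$

Split all three sides with $b=W^{2N}$. This is allowed because $b^2\le2^{60qN}\le n$ for large $N$. Pair the $2N$ link digits at $F_j$ with the $2N$ digits of bus $j$, and insert a junction for each pair.

Every link digit now passes through two junctions, which share their middle index. There are $6N$ junctions and $16^{6N}=2^{24N}$ terms. Fix one term.

**Step I: place the middle indices.** Consider a digit of link $j$. One of its junctions lies on bus $j+1$, between groups $j$ and $j+2$. The other lies on bus $j+2$, between groups $j$ and $j+1$. We use two placements.

- **Inner:** both junctions put the middle index in group $j$. It contributes to no width.
- **Outer:** they put it in groups $j+2$ and $j+1$, respectively. It contributes a factor $q$ to $s_j$.

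The *type* of the digit is the pair in $[16]^2$ that names the matrices at its two junctions. Within each link, pair up digits of equal type. In each pair, make one digit inner and the other outer. At most $256$ digits per link remain, and we make them inner.

The middle indices therefore contribute at most $q^{N/2}=2^{120N}$ to each width.

**Step II: place the tables $F_j$.** Let $P_j$ and $P'_j$ be the total bond range on bus $j$ for the two possible placements of $F_j$. Neither depends on where the other $F$-tables go.

Two paired digits give two junctions on this bus. They hold the same matrix $T$, and their middle indices lie at opposite ends of the bus. Hence they use the two different columns of the table in Appendix A. The two placements of $F_j$ use the two rows. The pair's contribution to $P_jP_j'$ is thus the product of all four entries:
$$W^2\operatorname{rank}T\,\operatorname{rank}T^\Gamma\le2^{31}W^4.$$

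There are at most $N$ such pairs on the bus, and a bounded number of other junctions. So $P_jP'_j=O(2^{31N}W^{4N})$. Choose the better placement of $F_j$. Its total bond range is
$$\min\{P_j,P_j'\}=O\big(2^{15.5N}\,b\big).\tag{4}$$

The width $s_j$ consists of $u_j$, one leg of $F_j$, the bonds of bus $j$, and the outer digits of link $j$. By (3) and (4),
$$s_j\le n\,2^{135.5N+o(N)}.$$
Put $\Sigma=n^2\,2^{271N+o(N)}$. The final matrix product costs $\Sigma^{\omega/2+o(1)}$.

**Step III: contract inside a group.** Consider group $j$, and let $i$ be one of its two adjacent sides. Let $U_i$ be the contraction of the halves from bus $i$ that lie in this group, together with $F_i$ if it lies here.

Forming $U_i$ involves at most the following indices: $u_i$, two legs, one end of the bus, the bonds, and $4N$ digits in $[q]$. Their total range is at most
$$n^{1+o(1)}\,b^2q^{5N}\le n^2.$$
So direct summation forms $U_i$ within our budget, and $U_i$ has at most $n^2$ entries.

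Next contract $A_j$, which has $n^{2+o(1)}$ entries, with $U_i$. The result carries:

- the untouched indices of the other side, of total range $n^{1+o(1)}$;
- $u_i$, one leg and the bonds of side $i$, of total range at most $n^{1+o(1)}2^{15.5N}$;
- $N+O(1)$ middle indices, since each pair of junctions on bus $i$ puts exactly one in this group.

It therefore has at most $n^2\,2^{255.5N+o(N)}\le\Sigma$ entries.

Finally, contract this result with the $U$-array of the other side. This sums out the inner digits of link $j$ and produces the array of the whole group. Its size is a product of two widths, hence at most $\Sigma$. By Lemma 9, both contractions cost at most $\Sigma^{\omega/2+o(1)}$.

**Step IV: add the terms.** The total time is
$$n^\omega\,2^{(135.5\,\omega+24)N+o(N)},$$
whereas $V^{\omega/3}=n^\omega\,2^{160\,\omega N+o(N)}$. Since $\omega\ge2$, we have $24.5\,\omega-24\ge25$. The saving is therefore at least $2^{25N-o(N)}$.

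Now $\log_2V=480(3C+1)N+o(N)$, and
$$\frac{25}{480(3C+1)}>\frac1{64C}=2^{-246}.$$
The strict inequality absorbs the $o(N)$ terms. ∎

### C.2 Proof of Theorem 1(b)

Use Lemma 7 with $q=2^{16}$ and $h=15$. Since $15!>2^{40}$,
$$W\le2^{200},\qquad\operatorname{rank}L\le2^{-4}qW,\qquad\operatorname{rank}R^\Gamma\le2^{-12}W.$$

Let $N$ be the least multiple of $16$ with $|X_{q^N}|\ge v$. Say that a quantity has *weight* $t$ if it is at most $2^{tN+o(N)}$. The ranges of $i_1,i_2,i_3,z$ have weights $450,450,418,32$, and $V=2^{1350N+o(N)}$.

Split $z$ and side $3$ only, with $b=W^N$. Each link has weight $16$, and $b$ has weight $200$. At $F_3$, pair the $N$ digits of link $1$ with the digits of bus $3$. Orient the junctions so that $w$ is at $A_2$ and $w'$ is at $A_1$. Expanding $I=L+R$ gives $2^N$ terms. Fix one.

**Case 1: at least $9N/16$ junctions hold $L$.** Use the groups
$$\{A_1,F_2\},\qquad\{A_2,F_1,F_3\},\qquad\{A_3\}.$$
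Put every middle index in group $1$. Each bond has range $\operatorname{rank}T\le qW$, and each $L$ saves a further factor $2^4$.

Link $2$ is internal to group $2$, and link $3$ contributes to $s_3$. The widths therefore have weights
$$450,\qquad450,\qquad418+16+16-4\cdot\tfrac9{16}=447.75.$$
By (2), $\omega(450,450,447.75)<1010.82$.

**Case 2: more than $7N/16$ junctions hold $R$.** Use the groups
$$\{A_1,F_3\},\qquad\{A_2\},\qquad\{A_3,F_1,F_2\}.$$
Choose exactly $7N/16$ junctions holding $R$, and put their middle indices in group $2$. Their bonds have range at most $2^{-12}W$, and their middle indices contribute to $s_1$.

Put the other middle indices in group $1$. Their bonds have range $W$, and these middle indices contribute to $s_2$. Link $2$ also contributes to $s_2$, and link $3$ is internal to group $3$. The widths have weights
$$450+7=457,\qquad450+9+16=475,\qquad418-12\cdot\tfrac7{16}=412.75.$$
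By subadditivity and (2),
$$\omega(457,475,412.75)\le\omega(107,125,107)+\omega(350,350,305.75)\le254.898+755.914<1010.82.$$

**Contracting the groups.** Start each group from its $A$-table. Absorb $F_3$ if it is present, then the other $F$-tables, then the halves one at a time.

- Absorbing $F_3$ sums over one leg, of weight $200$, and involves arrays of weight at most $900$. By Lemma 9 and $\omega\le9/4$, its cost has weight $950$.
- Absorbing $F_1$ or $F_2$ involves arrays of weight at most $932$, and sums over at most one link. Direct summation has cost of weight $948$.
- Absorbing a half costs a constant times the array size. Groups $1$ and $2$ have weight at most $900$ before these steps. The size increases only for group $2$ in Case 2. That group starts at weight $868$ and grows by at most $2^4$ per half.

All these costs are below that of the final product. Including the $2^N$ terms, the total has weight $1011.82$, which is less than $0.7495\cdot1350=1011.825$. ∎

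### C.3 Proof of Theorem 2

**Parameters.** Take $(\sigma,\zeta,\beta)$ from Theorem 1. Let $\eta=2^{-247}$ in case (a), and $\eta=10^{-4}$ in case (b). Set
$$d_1=d_2=\lfloor\sigma d\rfloor,\qquad d_3=d-2d_1,\qquad Q=(2p)^{d_3},$$
$$m=\lceil H^{1+1/\eta}\rceil,\qquad g=m/H,\qquad\tau=B^d\sqrt{8\lambda/m}.$$
Then $m\le g^{1+\eta}$ and $(\rho/2)^2/\tau^2\ge g>1$. Let $r$ be the least integer with $g^r\ge2\lambda Q$.

**The sample.** After padding there are at most $2p$ features. Write $\theta_S=\theta_{S\cap[p]}$ for a padded $d$-set $S$. Each original set of size at most $d$ corresponds to between $1$ and $2^d$ padded sets. Bessel's inequality therefore gives $\sum_{|S|=d}\theta_S^2\le2^d$.

By Hoeffding's inequality and a union bound, with probability at least $0.98$,
$$|G_S-\theta_S|\le\tau/2\le\rho/4\qquad\text{for all }S.\tag{5}$$
Fix a sample satisfying (5). At most $2^d\cdot4/\tau^2\le2^dm$ sets have $|G_S|>\tau$.

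**One round.** Fix the colouring. Call a pair $(I_1,I_2)$ *quiet* if $|G_{I_1\cup I_2\cup I_3}|\le\tau$ for every $I_3$. For a quiet pair, Hoeffding's inequality over the signs gives
$$\Pr\big[|Z|\ge(\rho/2)^r\big]\le2\exp\big(-g^r/(2Q)\big)\le2e^{-\lambda}.$$
So with probability at least $0.98$, no quiet pair is flagged. At most $2^dm$ pairs are not quiet, so in this event the round is not abandoned.

Now suppose $|G_S|\ge\rho/2$. With probability at least $3^{-d}$, the colouring divides $S$ into parts of sizes $d_1,d_2,d_3$. Given all the other signs, at least one value of its own sign makes $|Z|\ge|G_S|^r$. Thus one round records $S$ with probability at least $0.48\cdot3^{-d}$.

All rounds miss $S$ with probability at most $e^{-\lambda}$. So with probability at least $0.99$, every such set is recorded.

By (5), a recorded set has $\theta_S\ne0$ and error at most $\rho/4$. An unrecorded set has $|\theta_S|<\rho$. This proves the recovery guarantee.

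**Computing $Z$.** Put $V=(2p)^d$. Let $r_0\le r$ be largest with $m^{r_0}\le V^\zeta$. For $\mathbf s\in[m]^{r-r_0}$ and $\mathbf z\in[m]^{r_0}$, define
$$A_2(\mathbf s,I_1)=\prod_{t\in\mathbf s}x_t^{I_1},\qquad A_1(I_2,\mathbf s)=\prod_{t\in\mathbf s}x_t^{I_2},\qquad F_c(I_c,\mathbf z)=\prod_{t\in\mathbf z}x_t^{I_c}\quad(c=1,2),$$
$$F_3(\mathbf s,\mathbf z)=\sum_{I_3}\xi_{I_3}\prod_{t\in(\mathbf s,\mathbf z)}y_t\,x_t^{I_3}.$$
Products over tuples count repeated entries. With these tables, (1) equals $m^rZ$.

Let $\kappa=0$ if $\sigma d$ is an integer, and $\kappa=2$ otherwise. Then $d_3\le(1-2\sigma)d+\kappa$. By the minimality of $r$,
$$D:=m^{r+1}\le m\,(2\lambda gQ)^{1+\eta}\le p^{(1-2\sigma+\eta)d+\kappa}H^{O(1)}.$$

The range of $\mathbf s$ is at most $\max\{1,D/V^\zeta\}$. It exceeds $V^{1-2\sigma-\zeta}$ by a factor of at most $p^{\eta d+\kappa}H^{O(1)}$. The other three ranges fit the shape. Cutting $\mathbf s$ into blocks and applying Theorem 1 gives time
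$$p^{(\beta+\eta)d+\kappa}H^{O(1)}.$$
This also covers writing $A_1,A_2,F_1,F_2$ and scanning the flagged pairs.

It remains to form $F_3$. Divide the $r$ sample positions into two nearly equal halves. Then $F_3$ is a matrix product with outer dimensions at most $\sqrt D$ and inner dimension at most $Q\le D$. Using only $\omega<2.81$, it costs $O(D^{1.905})$. Since $1-2\sigma\le0.34$, this is at most $p^{0.65d+2\kappa}H^{O(1)}$.

There are $H^{O(1)}$ rounds, and $\beta>0.65$. The total is therefore $p^{(\beta+\eta)d+2\kappa}H^{O(1)}$. In case (b) with $3\mid d$, we have $\kappa=0$. ∎

### C.4 Proof of Corollary 3

A noisy parity has exactly one nonzero coefficient, of magnitude $1-2\nu$. Apply Theorem 2 with $B=1$ and $\rho=1-2\nu$.

For juntas we use three results of [10].

- Learning reduces, with $\operatorname{poly}(p,2^k)$ overhead, to finding a relevant variable of a nonconstant $k$-junta.
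- Let $2k/3\le t\le k$. If all Fourier coefficients of orders $1,\dots,t$ vanish, then the junta has $\mathbb F_2$-degree at most $\max\{1,k-t\}$.
- For a junta of $\mathbb F_2$-degree at most $e$, a relevant variable can be found in time $p^{(\bar\omega+o(1))e}\operatorname{poly}(p,2^k)$.

Nonzero Fourier coefficients of a $k$-junta have magnitude at least $2^{-k}$. So Theorem 2 with $\rho=2^{-k}$ finds exactly the nonzero coefficients of order at most $t$. Repetition and majority vote make its failure probability as small as needed.

Take $t=\lceil\bar\omega k/(\bar\omega+\gamma)\rceil\ge3k/4$. The two cases then have the same leading exponent,
$$k\,\frac{\gamma\bar\omega}{\gamma+\bar\omega}.$$
This fraction equals $\bar\omega/4$ at $\gamma=\bar\omega/3$, and its derivative in $\gamma$ is at least $9/16$ below that point. It is therefore less than $\bar\omega/4-2^{-248}$. Since $\bar\omega\le9/4$ by [6] and $\gamma\le0.7496$, it is also less than $0.5623$. ∎

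### C.5 Proofs of Theorem 4 and Corollary 5

Put $V=n^k$. Divide the $k$ positions into four groups. The groups for $i_1,i_2,z$ have sizes $\lfloor\sigma k\rfloor,\lfloor\sigma k\rfloor,\lfloor\zeta k\rfloor$, and the remaining positions form $i_3$. The range of $i_3$ is at most $n^3V^{1-2\sigma-\zeta}$.

The six tables $A_j,F_j$ correspond to the six pairs of groups. Assign each factor $w_{ab}$ to one table that contains both of its positions. Let each table be the product of its assigned factors. The required sum is then $\Phi$, and Theorem 1 computes it in time $O(n^{\beta k+3})$.

When every $w_{ab}$ is the adjacency matrix of a simple graph, the sum is $k!$ times the number of $k$-cliques. In case (a), the exponent is at most $(\omega/3-2^{-247})k$ for all large $k$. This refutes the hypothesis.

For Max-Cut, follow [21] and divide the vertices into $k$ nearly equal blocks. Let $v_a$ encode a two-colouring of block $a$, padding with zeros to equalize the ranges. Assign each edge to one pair of blocks that contains its endpoints. Set $w_{ab}=X^{c}$, where $X=2^{n+1}$ and $c$ counts the assigned edges that are cut.

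The base-$X$ digits of the sum count the cuts of each size. The time is $2^{(\beta+3/k)n}\operatorname{poly}(n)$. For the smaller $\beta$ and a large fixed $k$, this is $O(2^{\gamma n})$. ∎

## D Proofs for Appendix B

### D.1 Proof of Lemma 6

Let $\ell=\lfloor b/3\rfloor$. Behrend's construction [17] gives a set $E\subseteq[\ell]$ of size $\ell^{1-o(1)}$ with no nontrivial three-term progression. Put $X_b=[\ell]\times E$ and
$$\pi_1(a,t)=a,\qquad\pi_2(a,t)=a+t,\qquad\pi_3(a,t)=a+2t.$$

The three equations say that $a'=a''$, $a+t=a''+t''$ and $a+2t=a'+2t'$. They imply $t+t''=2t'$. Hence $t=t'=t''$, and then $a=a'=a''$. The converse is immediate. Expanding $\tilde f,\tilde g,\tilde h$ gives the summation identity. ∎

### D.2 Proof of Lemma 7

On the exterior algebra of $\mathbb Q^q$, let $c_a$ be wedge multiplication by the $a$-th basis vector. Let $\iota_a$ be contraction with the $a$-th dual basis vector. These operators have integer matrices and satisfy
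$$\iota_ac_{a'}+c_{a'}\iota_a=\mathbf 1[a=a']\,I.$$

On $\bigwedge^h\mathbb Q^q$, define the blocks $L_{aa'}=\iota_ac_{a'}$ and $R_{aa'}=c_{a'}\iota_a$. Then $L+R=I$.

The matrix $L$ is the block column $(\iota_a)_a$ times the block row $(c_{a'})_{a'}$. It therefore factors through $\bigwedge^{h+1}\mathbb Q^q$. Likewise, $R^\Gamma$ has blocks $c_a\iota_{a'}$ and factors through $\bigwedge^{h-1}\mathbb Q^q$. The dimensions of these two spaces are the stated bounds. ∎

### D.3 Proof of Lemma 8

For $1\le i\le7$, set $h_i=2^{30i}$ and $h_{16-i}=q-h_i$. Set $h_8=q/2$. Define
$$t_0=1/q,\qquad t_i=\frac{h_i}{q-h_i}\quad(1\le i\le15),\qquad t_{16}=q.$$
For $0\le i\le8$ we have $2^{30i}/q\le t_i\le2\cdot2^{30i}/q$ and $t_{16-i}=1/t_i$. Hence $t_i/t_{i-1}\le2^{31}$ for $1\le i\le16$.

Let $\mathcal W=\bigotimes_{i=1}^{15}\bigwedge^{h_i}\mathbb Q^q$, and let $W=\dim\mathcal W\le2^{15q}$. Apply Lemma 7 to the $i$-th factor, and extend each block by the identity on the other factors. This gives matrices on $\mathbb Q^q\otimes\mathcal W$ with
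$$L_i+R_i=I,\qquad\operatorname{rank}L_i\le W/t_i,\qquad\operatorname{rank}R_i^\Gamma\le Wt_i.$$

Put $R_{16}=I$ and
$$T_i=L_1\cdots L_{i-1}R_i\qquad(1\le i\le16).$$
The sum of the $T_i$ telescopes to $I$.

For $i>1$, the factor $L_{i-1}$ gives $\operatorname{rank}T_i\le W/t_{i-1}$. For $i=1$, this is the trivial bound $qW$.

For the other rank, suppose every block of $P$ commutes with every block of $R$. Then
$$\big((PR)^\Gamma\big)_{aa'}=\sum_cP_{a'c}R_{ca}=\sum_cR_{ca}P_{a'c}=(R^\Gamma P^\Gamma)_{aa'}.$$
This applies to $P=L_1\cdots L_{i-1}$ and $R=R_i$, because their blocks act on different factors of $\mathcal W$. Hence $\operatorname{rank}T_i^\Gamma\le\operatorname{rank}R_i^\Gamma\le Wt_i$. For $i=16$, this is again the trivial bound.

Multiplying the two bounds gives $W^2t_i/t_{i-1}\le2^{31}W^2$. ∎

### D.4 Proof of Lemma 9

Fix the indices that occur in both arrays and are not summed, and let $t$ be their total range. For each of these $t$ values, what remains is one matrix product. Let its dimensions, in increasing order, be $a\le b\le c$.

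The size assumptions give $tbc\le\Sigma$ and $a\le\min\{s,\sqrt\Sigma\}$. Cutting the matrices into $a\times a$ blocks costs
$$O\big(t\,(b/a)(c/a)\,a^{\omega+\varepsilon}\big)=O\big(\Sigma\,a^{\omega-2+\varepsilon}\big)$$
for every fixed $\varepsilon>0$. ∎
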